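\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf The Coverage Limits of Unregularized Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The undercoverage of linear quantile regression can be reduced by tuning its nominal level or its offset. We ask how far this can go without regularization when the ratio of dimension to sample size tends to $\gamma\in(0,1)$. For i.i.d.\ data from any distribution with a density, we prove that with high probability every fit on a prespecified grid of subexponential size has miscoverage above an explicit constant. For small $\gamma$ our bound has order $\gamma\log\log(1/\gamma)/\log(1/\gamma)$. A logarithmic loss is unavoidable: we construct distributions on which a level close to one gives miscoverage $O(\gamma/\log^{\kappa}(1/\gamma))$ for an absolute constant $\kappa>0$. If an oracle may choose the level and offset from the continuum, we show that the smallest miscoverage over all such distributions has order exactly $\gamma^2$.
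\end{abstract}

\section{Introduction}

Linear quantile regression \citep{KB78} is often used to produce an upper prediction bound with a prescribed coverage $\tau$. It does so accurately when the dimension $d$ is small compared to the sample size $n$ \citep{Duchi25}. When $d/n\to\gamma>0$, it is biased. In a Gaussian linear model with small $\gamma$, \citet{Bai21} show that its coverage is approximately $\tau-(\tau-1/2)\gamma$.

\citet{GCC25} propose to remove this bias by tuning either the level of the pinball loss or a constant offset. In their Gaussian simulations with $\tau=0.9$, both corrections eventually stall. Once $d/n$ exceeds about $0.1$ no level reaches the target, and once $d/n\ge0.3$ no offset does. They respond by adding a ridge penalty, which restores coverage but increases the multiaccuracy error. This leaves open whether the penalty is needed in general. Could the unregularized corrections work at much larger aspect ratios if the data were more favourable?

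A natural guess is that the miscoverage can never fall far below $d/n$. At levels close to one, quantile regression is the linear program that minimizes the average fitted value subject to covering all of the training data. A nondegenerate linear program with $p$ variables, $n$ i.i.d.\ constraints and a \emph{fixed} objective violates a new constraint with probability exactly $p/(n+1)$ \citep{CG08}. Here, however, the objective is computed from the same sample as the constraints, and we will see that this changes the order of the answer.

In this article we prove lower bounds that hold for \emph{every} distribution giving zero mass to affine hyperplanes, and we construct examples that limit how much these bounds can be improved. Rates below refer to the limit $d/n\to\gamma$ with $\gamma$ small.
\begin{enumerate}
\item If the level and offset are selected in any way from a deterministic grid of $e^{o(n)}$ points, the miscoverage is at least a constant multiple of $\gamma\log\log(1/\gamma)/\log(1/\gamma)$. This covers the binary searches used by \citet{GCC25}, when run for $o(n)$ steps. The bound is explicit for all $\gamma\in(0,1)$. For instance, $95\%$ coverage is unattainable when $\gamma\ge0.31$ and $99\%$ coverage is unattainable when $\gamma\ge0.08$.
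\item The natural guess is false. There are distributions with smooth densities on which a deterministic level close to one has miscoverage $O(\gamma/\log^\kappa(1/\gamma))$, where $\kappa>0$ is an absolute constant.
\item The grid restriction matters. Over all real levels and offsets the miscoverage is at least $\gamma^2/32$, and there are distributions on which an oracle choice attains $O(\gamma^2)$.
\end{enumerate}

Section \ref{sec:methods} recalls the two corrections. Sections \ref{sec:lower}, \ref{sec:example} and \ref{sec:oracle} state the three results, and the appendix contains the proofs.

The closest earlier results are those of \citet{Bai21}, who analyze quantile regression under a Gaussian model, and the simulations described above. The lower bounds of \citet{Areces24} concern weighted coverage on a least favourable distribution, whereas ours concern overall coverage and apply to each distribution. Our counting arguments adapt the random sampling technique of \citet{CS89}, \citet{GW01} and \citet{CG08,CG23}. The use of the upper bound theorem \citep{McMullen70} to control random hyperplanes follows \citet{WW01}. Our first example draws on the link between cyclic monotonicity and convex potentials \citep{Rock66}. Our second draws on parametric linear programs with exponentially long solution paths \citep{Murty80,AZ99}. Those programs are deterministic, and part of our work is to make such a path survive i.i.d.\ sampling of the constraints.

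\textbf{Notation:} The pairs $\{(X_i,Y_i)\}_{i=1}^{n+1}\subseteq\R^d\times\R$ are i.i.d.\ copies of $(X,Y)$, whose law may depend on $n$. The first $n$ are used for training. We write $\ell_t(r)=tr-\min\{r,0\}$ for the pinball loss at level $t\in(0,1)$, $[m]=\{1,\dots,m\}$, and
\[
V(\beta_0,\beta)=\Pp(Y>\beta_0+X^\top\beta).
\]
At fitted coefficients, $V$ is the training-conditional miscoverage. Logarithms are natural.

\section{Methods}\label{sec:methods}

\subsection{Level and additive adjustments}

The \emph{intercept fit} at level $t$ and the \emph{offset fit} at $(t,c)\in(0,1)\times\R$ are given by
\begin{align}
(\hat\beta_0(t),\hat\beta(t))&\in\argmin_{\beta_0,\beta}\sum_{i=1}^n\ell_t(Y_i-\beta_0-X_i^\top\beta),\label{eq:level}\\
\hat\beta(t,c)&\in\argmin_{\beta}\sum_{i=1}^n\ell_t(Y_i-c-X_i^\top\beta).\label{eq:offset}
\end{align}
The offset fit predicts $c+X^\top\hat\beta(t,c)$. The unregularized level adjustment of \citet{GCC25} tunes $t$ in \eqref{eq:level}. Their unregularized additive adjustment tunes $c$ in \eqref{eq:offset} with $t=\tau$. We allow both parameters to vary. Our lower bounds require only the following condition on the data.

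\begin{assumption}\label{as:gp}
The law of $(X,Y)$ gives probability zero to every affine hyperplane of $\R^{d+1}$, and $1\le d<n-1$.
\end{assumption}

The first part holds whenever $(X,Y)$ has a density. In particular, it holds after adding an arbitrarily small amount of Gaussian noise to the data.

\subsection{Dual variables}

Following \citet{GCC25}, we write both programs as $\min_{w\in\R^p}\sum_i\ell_t(\tilde Y_i-\tilde X_i^\top w)$. Here $(\tilde X_i,\tilde Y_i,p)$ is $((1,X_i),Y_i,d+1)$ for \eqref{eq:level} and $(X_i,Y_i-c,d)$ for \eqref{eq:offset}. Vectors $\hat w$ and $\hat\eta$ are primal and dual solutions if and only if
\begin{equation}\label{eq:kkt}
\sum_{i=1}^n\hat\eta_i\tilde X_i=0,\qquad \hat\eta_i\in\partial\ell_t(\tilde Y_i-\tilde X_i^\top\hat w)\subseteq[-(1-t),t]\quad\text{for all }i.
\end{equation}
Let $\hat V$ be the training-conditional miscoverage of $\hat w$, and let $K=|\{i:\hat\eta_i>0\}|$. Under Assumption \ref{as:gp} no dual variable vanishes (Lemma \ref{lem:gp}), so $K$ is the number of leave-one-out errors by Proposition 3.1 of \citet{GCC25}.

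\section{A lower bound for every distribution}\label{sec:lower}

We will show that a small value of $\hat V$ is incompatible with both small and large values of $K$. Let $H$ denote the binary entropy, let $\KL(a\|\alpha)$ denote the Bernoulli relative entropy, and define
\[
\Psi(\gamma,a,\alpha)=\inf_{0<z\le1}\big\{H(\gamma)-a\log z+\gamma\log(z+\alpha)+(1-\gamma)\log(1+z)\big\}.
\]

Suppose first that $K$ is small. Then most of the $p$ interpolated points have negative dual variables. After conditioning on all other points, these are the active constraints of a linear program whose objective no longer depends on them. The solution of such a program is unlikely to have a small violation probability.

\begin{proposition}\label{prop:few}
Under Assumption \ref{as:gp}, for any fixed $t$ (and $c$) and any $a,\alpha\in(0,1)$,
\[
\Pp(K\le an,\ \hat V\le\alpha)\le(1+n/\alpha)\,e^{n\Psi(p/n,a,\alpha)}.
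\]
\end{proposition}

For large $K$ we use the following auxiliary bound, which is in the spirit of the compression inequalities of \citet{CG23}.

\begin{proposition}\label{prop:many}
Under Assumption \ref{as:gp}, for any fixed $t$ (and $c$) and any $0<\alpha<a<1$,
\[
\Pp(K\ge an,\ \hat V\le\alpha)\le(1+n/\alpha)\,e^{-n\KL(a\|\alpha)}.
\]
\end{proposition}

Adding the two bounds and taking a union bound gives the main result of this section.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:gp} holds. Let $\mathcal G$ be a deterministic finite collection of levels for \eqref{eq:level} and pairs $(t,c)$ for \eqref{eq:offset}. Then, for all $0<\alpha<a<1$,
\[
\Pp\big(\text{some fit in $\mathcal G$ has }\hat V\le\alpha\big)\le|\mathcal G|\Big(1+\frac n\alpha\Big)\Big(e^{-n\KL(a\|\alpha)}+\max_{p\in\{d,d+1\}}e^{n\Psi(p/n,a,\alpha)}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
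Suppose in addition that $d/n\to\gamma\in(0,1)$ and $\log|\mathcal G|=o(n)$. Define $\alpha_*(\gamma)=\sup\{\alpha\in(0,1):\Psi(\gamma,\alpha,\alpha)<0\}$. Then, for every $\alpha<\alpha_*(\gamma)$,
\[
\Pp\big(\text{every fit in $\mathcal G$ has }\hat V>\alpha\big)\to1.
\]
Moreover,
\[
\alpha_*(\gamma)\ge\frac{\gamma}{5}\cdot\frac{\log\log(16/\gamma)}{\log(16/\gamma)},
\]
and $\alpha_*(\gamma)$ exceeds $0.1$, $0.05$ and $0.01$ when $\gamma$ is at least $0.52$, $0.31$ and $0.08$, respectively.
\end{corollary}

The rule that selects from $\mathcal G$ is arbitrary and may even use the true distribution. For a small target miscoverage $\alpha$, both unregularized corrections therefore fail on every such grid, and for every distribution satisfying Assumption \ref{as:gp}, once $\gamma$ exceeds a constant multiple of $\alpha\log(1/\alpha)/\log\log(1/\alpha)$.

\section{Necessity of a logarithmic factor}\label{sec:example}

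Under Assumption \ref{as:gp}, the intercept fit at level $1-1/(n+2)$ has marginal miscoverage at most $(d+1)/(n+1)$ (Lemma \ref{lem:extreme}). Corollary \ref{cor:lower} is thus within a logarithmic factor of the truth for each distribution. One might suspect that this factor comes only from the union bound in the proof of Proposition \ref{prop:few}. Our next result shows otherwise.

\begin{theorem}\label{thm:example}
There are absolute constants $\kappa,\gamma_0,C>0$ such that the following holds. If $d/n\to\gamma\in(0,\gamma_0)$, there is a sequence of laws for $(X,Y)$, each a finite mixture of nondegenerate Gaussians, for which the intercept fit at level $t_n=1-1/(n+2)$ satisfies
\[
\limsup_{n\to\infty}\Pp\big(Y_{n+1}>\hat\beta_0(t_n)+X_{n+1}^\top\hat\beta(t_n)\big)\le\frac{C\gamma}{\log^\kappa(1/\gamma)}.
\]
\end{theorem}

In this example the fit covers all of the training data and passes through $d+1$ points. Yet, when $\gamma$ is small, nearly all of these points would still be covered if they were left out. The data contain many rare types of observation. The sample mean of the covariates records which rare types were drawn. A second group of observations acts as a convex penalty that decodes this record and steers the fit onto rare points that are present in the sample.

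\section{Unrestricted tuning}\label{sec:oracle}

We now remove the grid. Every intercept fit is an offset fit with $c=\hat\beta_0(t)$, so part (a) below covers both corrections under any selection rule.

\begin{theorem}\label{thm:oracle}
Let $d/n\to\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:gp},
\[
\Pp\big(\text{for all $(t,c)$ and all solutions of \eqref{eq:offset}, }V(c,\hat\beta(t,c))\ge\gamma^2/32\big)\to1.
\]
\item[(b)] There are absolute constants $\gamma_0,C>0$ such that, if $\gamma<\gamma_0$, there is a sequence of laws with densities for which, at the level $t_n=1-1/(5n)$,
\[
\limsup_{n\to\infty}\E\Big[\inf_{|c|\le2}V(c,\hat\beta(t_n,c))\Big]\le C\gamma^2.
\]
\end{enumerate}
\end{theorem}

Since $\gamma^2=o(\alpha_*(\gamma))$, part (b) shows that Corollary \ref{cor:lower} is false without a restriction on $\mathcal G$, even if only one parameter is tuned. The offset in part (b) is chosen by an oracle, and we do not claim that cross-validation finds it.

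\section{Conclusions}

The failure of the unregularized corrections observed by \citet{GCC25} is not specific to Gaussian data. Among distributions satisfying Assumption \ref{as:gp}, the smallest attainable miscoverage is $\gamma/\log^{\Theta(1)}(1/\gamma)$ on subexponential grids and $\Theta(\gamma^2)$ under oracle tuning of the level and offset. We have not determined the power of the logarithm, which lies between $\kappa$ and $1$, and we do not claim that the numerical thresholds in Corollary \ref{cor:lower} are sharp. Both examples use covariates on very different scales and levels tending to one. Stronger bounds may hold for well-conditioned designs.

\appendix

\section{Proofs for Section \ref{sec:lower}}

Symbols introduced in one appendix section are local to that section. We start with two preliminary facts.

\begin{lemma}\label{lem:gp}
Under Assumption \ref{as:gp}, fix $t$ (and $c$). Almost surely, any $p$ of the $\tilde X_i$ are linearly independent, no $w$ interpolates $p+1$ points, and $\hat w$ and $\hat\eta$ are unique. Moreover, $\hat w$ interpolates exactly $p$ points, and at these points $\hat\eta_i\notin\{-(1-t),0,t\}$.
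\end{lemma}
\begin{proof}
For $u\ne0$, the variable $u^\top\tilde X$ is either atomless or a nonzero constant. This gives the first claim. Any $p$ points then determine their interpolant, which a further point lies on with probability zero.

The linear program has a basic solution $\hat w$ that interpolates a set $B$ of $p$ points. Off $B$ we have $\hat\eta_i\in\{-(1-t),t\}$, according to the sign of the residual, and \eqref{eq:kkt} then determines $\hat\eta$. Fix $j\in B$ and $u\neq0$ orthogonal to $\tilde X_i$ for all $i\in B\setminus\{j\}$. The variable $u^\top\tilde X$ is atomless: when there is an intercept, $B\setminus\{j\}$ is nonempty, which rules out a nonzero constant. By \eqref{eq:kkt}, $\sum_{i\notin B\setminus\{j\}}\hat\eta_iu^\top\tilde X_i=0$. If $\hat\eta_j\in\{-(1-t),0,t\}$, this is one of finitely many nontrivial linear relations between conditionally independent atomless variables. A union bound over $B$, $j$ and the coefficients shows that this has probability zero. Finally, \eqref{eq:kkt} now forces every primal solution to interpolate $B$.
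\end{proof}

\begin{lemma}\label{lem:binom}
For an integer $m\ge0$, $q\in(0,1)$ and $N=\lfloor m/q\rfloor$, we have $\binom Nm(1-q)^{N-m}\ge q^{-m}/(1+m/q)$.
\end{lemma}
\begin{proof}
Since $m\le(N+1)q\le m+1$, the value $m$ is a mode of the $\mathrm{Binomial}(N,q)$ law. Its probability is therefore at least $1/(N+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
The fit partitions $[n]$ into four sets. The sets $I_+$ and $I_-$ contain the interpolated points with positive and negative dual variables. The sets $I_\uparrow$ and $I_\downarrow$ contain the points strictly above and below the fit. Fix a partition with $|I_+|=b$, $|I_-|=m=p-b$ and $|I_\uparrow|=u$, so that $K=b+u$. We bound the probability that this partition occurs and $\hat V\le\alpha$.

Condition on the points outside $I_-$. They determine the $m$-dimensional affine space $\mathcal A$ of vectors that interpolate $I_+$, as well as the vector
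\[
s=t\sum_{i\in I_\uparrow}\tilde X_i-(1-t)\sum_{i\in I_\downarrow}\tilde X_i.
\]
Call $m$ points $(\tilde x_i,\tilde y_i)$ \emph{tight} if the following hold: a unique $w\in\mathcal A$ interpolates them, this $w$ has miscoverage at most $\alpha$, and $s-\sum_i\mu_i\tilde x_i$ is orthogonal to the directions of $\mathcal A$ for some $\mu_1,\dots,\mu_m>0$. On the event of interest the points in $I_-$ are tight, by \eqref{eq:kkt} with $\mu_i=-\hat\eta_i$. Let $\pi$ be the conditional probability that $m$ fresh points are tight.

Draw $N\ge m$ fresh points. Suppose that $m$ of them are tight and that their $w$ covers the others. For any $w'\in\mathcal A$ that covers all $N$ points,
\[
s^\top(w'-w)=\sum_i\mu_i(\tilde x_i^\top w'-\tilde y_i)\ge0,
\]
with equality only if $w'=w$. Two such subsets would therefore have the same $w$, and this $w$ would interpolate more than $p$ points. So almost surely there is at most one such subset. Taking expectations gives $\binom Nm\pi(1-\alpha)^{N-m}\le1$, and Lemma \ref{lem:binom} gives $\pi\le(1+n/\alpha)\alpha^m$.

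It remains to sum over partitions. For any $z\in(0,1]$,
\[
\sum_{b+u\le an}\binom np\binom pb\binom{n-p}u\alpha^{p-b}\le\binom npz^{-an}(z+\alpha)^p(1+z)^{n-p}.
\]
The result follows from $\binom np\le e^{nH(p/n)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Fix $q\in(0,1)$ and draw $N\ge n$ i.i.d.\ points. Independently label each point \emph{ordinary} with probability $q$ and \emph{one-sided} otherwise. Consider the mixed regression that applies the loss $\ell_t(r)$ to ordinary points and $t\max\{r,0\}$ to one-sided points.

For an $n$-subset $I$, let $(\hat w_I,\hat\eta_I)$ solve the usual quantile regression on $I$, ignoring the labels. Call $I$ \emph{supporting} if every point of $I$ with a negative dual variable is ordinary, and every point outside $I$ is one-sided and lies strictly below $\hat w_I$. In that case $\hat w_I$ and $\hat\eta_I$, extended by zeros, satisfy the optimality conditions of the mixed regression. By Lemma \ref{lem:gp}, these dual variables force any mixed solution to interpolate the same $p$ points. Hence $\hat w_I$ is the unique mixed solution. Furthermore, $I$ consists exactly of the points that are ordinary or not strictly below this solution. So almost surely at most one subset is supporting, and
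\[
\binom Nn\E\Big[q^{n-K}\big((1-q)(1-\hat V)\big)^{N-n}\Big]\le1.
\]
Restrict the expectation to $\{K\ge an,\hat V\le\alpha\}$ and apply Lemma \ref{lem:binom} with parameters $n$ and $q'=\alpha+q(1-\alpha)\geq\alpha$. This bounds the probability of that event by $(1+n/\alpha)(q')^nq^{-(1-a)n}$. Setting $q=\alpha(1-a)/(a(1-\alpha))$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
If $0<\alpha<\alpha_*(\gamma)$, there is an $a>\alpha$ with $\Psi(\gamma,a,\alpha)\le\Psi(\gamma,a,a)<0$. Fix a $z$ at which the expression defining $\Psi(\gamma,a,\alpha)$ is negative. By continuity in $\gamma$, the bound in Theorem \ref{thm:lower} tends to zero.

Next let $l=\log(16/\gamma)\ge e$, $\rho=\log(l)/(5l)\le1/(5e)$ and $\alpha=\rho\gamma$. Take $z=\alpha$ and use $H(\gamma)\le\gamma\log(e/\gamma)$ and $\log\log l\le\log(l)/e$. Then
\[
\frac{\Psi(\gamma,\alpha,\alpha)}\gamma\le\log(2e\rho)+\rho l+\rho\log\frac e\rho\le\log\frac{2e}5-\Big(\frac45-\frac1e\Big)\log l+\frac{\log(5e^2)}{5e}.
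\]
The right side is at most $0.09-0.43+0.27<0$.

Finally, take $a=\alpha$ and let $(\gamma,\alpha,z)$ be $(0.52,0.1,0.023)$, $(0.31,0.05,0.01)$ or $(0.08,0.01,0.0015)$. In each case the expression defining $\Psi$ is below $-0.009$. It is concave in $\gamma$ and positive at $\gamma=0$, so it remains negative for larger $\gamma$. Continuity in $\alpha$ gives the strict inequalities.
\end{proof}

\section{Proofs for Section \ref{sec:example}}

\subsection{Preliminaries}

\begin{lemma}\label{lem:extreme}
Under Assumption \ref{as:gp}, the program
\begin{equation}\label{eq:mu}
\max_{\mu\ge0}\ \sum_{i=1}^{n+1}\mu_iY_i\quad\text{subject to}\quad\sum_{i=1}^{n+1}(\mu_i-1)(1,X_i)=0
\end{equation}
almost surely has a unique solution $\hat\mu$, which has at most $d+1$ nonzero entries. The intercept fit on $n$ points at level $t=1-1/(n+2)$ has marginal miscoverage at most $\E|\{i:\hat\mu_i\ge1\}|/(n+1)$.
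\end{lemma}
\begin{proof}
In the dual of \eqref{eq:level} on $n+1$ points, the constraints $\sum_i\eta_i=0$ and $\eta_i\ge-(1-t)$ imply that $\eta_i\le n(1-t)<t$. The substitution $\mu_i=1+\eta_i/(1-t)$ therefore gives \eqref{eq:mu}. Points with $\hat\mu_i>0$ are interpolated, so the first claim follows from Lemma \ref{lem:gp}.

Let $\hat w$ and $w'$ be the fits on $n+1$ and $n$ points. By \eqref{eq:kkt}, $\hat\eta_{n+1}\tilde X_{n+1}$ is a subgradient at $\hat w$ of the loss on the first $n$ points. Thus $\hat\eta_{n+1}\tilde X_{n+1}^\top(w'-\hat w)\le0$. If $\hat\mu_{n+1}<1$, it follows that $Y_{n+1}\le\tilde X_{n+1}^\top\hat w\le\tilde X_{n+1}^\top w'$. This is the relevant case of Proposition 3.1 of \citet{GCC25}. Exchangeability completes the proof.
\end{proof}

We will build a distribution for which nearly all nonzero entries of $\hat\mu$ lie in $(0,1)$. Let $L$ be a sufficiently large integer, and set $M=L^3$ and $Z=L(M^3+M^4)$. Let $\delta$ be the largest power of two with $\delta\le(4L)^{-Z}/M^2$, and put $\omega=\delta^9$ and $\zeta=\omega^{Z+2}$.

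Constants in $O(\cdot)$ and in the polynomials $\poly(L)$ are absolute. Call a number \emph{short} if it is an integer multiple of $2^{-\poly(L)}$ with magnitude at most $2^{\poly(L)}$. By Cramer's rule, an invertible matrix of size $O(L)$ with short entries has an inverse of norm at most $2^{\poly(L)}$.

\subsection{Rare constraints}

Let $\mathcal S=\{b+\delta b':b,b'\in[M]\}$. A \emph{type} is a triple $z=(j,s,e)$ with stage $j\in[L]$ and $s\in\mathcal S$, where either $e\in[M]$ (a \emph{left} type) or $e\in\mathcal S$ (a \emph{right} type). There are $Z$ types. Number them $1,\dots,Z$ by increasing stage, with the left types first within each stage.

Write $w=(h,u_1,\dots,u_{L+1},v_1,\dots,v_L)$ and $T_s(u)=2su-s^2=u^2-(u-s)^2$. Let $f_z$ be the linear function of $w$ that on $\{h=1\}$ equals
\[
f_z(w)=v_j-T_s(u_j)\pm\delta^2(u_j-s)-\delta^4T_e(u_{j+1}).
\]
The sign is $+$ for left types and $-$ for right types.

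A \emph{path} is a sequence $\pi=(s_1,\dots,s_{L+1})\in\mathcal S^{L+1}$. We identify it with its $2L$ types $(j,s_j,\lfloor s_{j+1}\rfloor)$ and $(j,s_j,s_{j+1})$. Let $w^\pi$ be the point with $h=1$, $u_{L+1}=s_{L+1}$ and $f_z=0$ for all $z\in\pi$. Subtracting the two equations of stage $j$ gives
\[
u_j-s_j=\tfrac12\delta^2\big[(u_{j+1}-s_{j+1})^2-(u_{j+1}-\lfloor s_{j+1}\rfloor)^2\big].
\]
By backward induction, $w^\pi$ is well defined and $|u_j-s_j|\le\delta^2$ for all $j$.

Let $z=(j,s,e)\notin\pi$, and let $(j,s_j,e^*)$ be the type of $\pi$ with the same stage and side. Subtracting their functions gives
\[
f_z(w^\pi)=(s-s_j)^2+(s_j-s)\big(2(u_j-s_j)\pm\delta^2\big)+\delta^4\big[(e-e^*)^2+2(e^*-e)(u_{j+1}-e^*)\big].
\]
Distinct elements of $\mathcal S$ are at least $\delta$ apart, so
\begin{equation}\label{eq:slack}
f_z(w^\pi)=(1+O(\delta M))\Delta_z,\qquad
\Delta_z=\begin{cases}(s-s_j)^2,&s\ne s_j,\\
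\delta^4(\lfloor e\rfloor-\lfloor s_{j+1}\rfloor)^2,&s=s_j,\ \lfloor e\rfloor\ne\lfloor s_{j+1}\rfloor,\\
\delta^4(e-s_{j+1})^2,&\text{otherwise.}\end{cases}
\end{equation}
In all cases $\delta^6\le\Delta_z\le M^2$.

Given a vector of counts $N=(N_1,\dots,N_Z)$, we build a path greedily. Start from $s_1=1+\delta$ and scan the types in order. A left type $(j,s,e)$ is \emph{eligible} if $s=s_j$ and no left type of stage $j$ has been selected. A right type is eligible if $s=s_j$, the type $(j,s_j,\lfloor e\rfloor)$ was selected, and no right type of stage $j$ has been selected. An eligible type is selected when $N_z\ge1$. Selecting a right type sets $s_{j+1}=e$.

Call $N$ \emph{good} if this produces a full path $\pi(N)$, every selected type has count one, and all counts are at most $L$. For good $N$, define
\[
h(N)=2-\sum_{z=1}^ZN_z(4L)^{-z}\in[1,2],\qquad w(N)=h(N)\,w^{\pi(N)}.
\]
By \eqref{eq:slack}, $0\le f_z(w(N))\le1/\delta$, and $f_z(w(N))=0$ exactly when $z\in\pi(N)$. The factor $h(N)$ provides the following monotonicity.

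\begin{lemma}\label{lem:sep}
If good vectors $N$ and $N'$ first differ at $z$, and $N_z>N'_z$, then $f_z(w(N'))-f_z(w(N))\ge\delta^7$.
\end{lemma}
\begin{proof}
The two scans agree until they reach $z$. If $z$ is eligible, then $N_z=1$ and $N_z'=0$. Thus $z\in\pi(N)\setminus\pi(N')$, and \eqref{eq:slack} gives the claim.

Otherwise $z$ lies on neither path. The applicable case of \eqref{eq:slack} and the value of $\Delta_z$ are then determined by the selections made before $z$, so $\Delta_z$ is the same for both paths. Also,
\[
h(N')-h(N)\ge(4L)^{-z}\Big(1-\frac L{4L-1}\Big)\ge\tfrac12\delta M^2.
\]
The difference of interest is thus at least $\Delta_z(\delta M^2/2-O(\delta M))\ge\delta^7$.
\end{proof}

\subsection{A convex decoder}

By Lemma \ref{lem:sep}, for each $z$ and $i\in[L]$ there is a threshold $\theta_{z,i}(N)\in[-1,2/\delta]$, depending only on $N_1,\dots,N_{z-1}$, such that for all good $N$,
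\begin{equation}\label{eq:theta}
\theta_{z,i}(N)-f_z(w(N))\ \begin{cases}\ge\delta^7/2,&i\le N_z,\\ \le-\delta^7/2,&i>N_z.\end{cases}
\end{equation}
Indeed, take $\delta^7/2$ plus the largest value of $f_z(w(N'))$ over good $N'$ with this prefix and $N'_z\ge i$, or take $-1$ if there is no such $N'$. Define the affine functions
\[
R_N(w)=\sum_{z=1}^Z\omega^z\sum_{i=1}^{N_z}\big(\theta_{z,i}(N)-f_z(w)\big).
\]
Suppose that good $N$ and $N'$ first differ at $z$, and consider $R_N-R_{N'}$ at $w(N)$. The terms before $z$ cancel. By \eqref{eq:theta}, the terms at $z$ contribute at least $\omega^z\delta^7/2$, whichever count is larger. The later terms have total magnitude at most $12L\omega^{z+1}/\delta$. Therefore,
\begin{equation}\label{eq:margin}
R_N(w(N))-R_{N'}(w(N))\ge\delta^8\omega^Z.
\end{equation}

Let $\phi_1(w)=h$, $\phi_2(w)=u_{L+1}$ and $\phi_3=-\phi_1-\phi_2$. For good $N$ and $k\in[3]$, set
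\[
R_{N,k}(w)=R_N(w)+\zeta\Big[\sum_{z\in\pi(N)}\omega^zf_z(w)+\phi_k(w-w(N))\Big].
\]
The bracket vanishes at $w(N)$ and has magnitude at most $1/\delta$ at every $w(N')$.

A \emph{block} has $D=2L+3$ variables $(w,r)$. It consists of the following affine functions, each with an \emph{intensity} that will be its expected number of copies in the sample:
\[
\begin{array}{lll}
\text{function}&\text{index}&\text{intensity}\\\hline
\omega^zf_z(w)&z\in[Z]&L^{-2}\\
\xi\,(r-R_{N,k}(w))&N\text{ good},\ k\in[3]&L\\
\xi^2(r-r_0)&&\xi^{-2}
\end{array}
\]
Here $r_0<\min_NR_N(w(N))$, and $\xi=2^{-\poly(L)}$ is chosen below. All gradients have short entries, and the total intensity is $\Lambda\le2^{\poly(L)}$.

Given a sample $(g_i)$ of these functions, the \emph{block program} minimizes $\sum_ig_i$ subject to $g_i\ge0$ for all $i$. Its dual solutions are the vectors $\mu\ge0$ that satisfy $\sum_i(\mu_i-1)\nabla g_i=0$ and are supported on the constraints active at an optimum. Call the sample \emph{regular} if it has $2L$ members whose multipliers lie in $[\zeta/2,2\zeta]$ in every dual solution.

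\begin{lemma}\label{lem:block}
The block program always has a solution. If the functions occur with independent Poisson counts of the stated intensities, the sample is regular with probability $1-O(1/L)$.
\end{lemma}
\begin{proof}
Let $N$ be good. By \eqref{eq:margin} and $\zeta/\delta<\delta^8\omega^Z$, all functions in the table are nonnegative at $P_N=(w(N),R_N(w(N)))$. So the program is feasible, and its objective is bounded below by zero.

Exactly $D$ functions vanish at $P_N$: those indexed by $z\in\pi(N)$ and the three indexed by $(N,k)$. Their gradients are linearly independent. To see this, consider a direction orthogonal to all of them. Differences of the last three give $h=u_{L+1}=0$. The stages $j=L,\dots,1$ then give $u_j=v_j=0$, and finally $r=0$. Moreover, by the definition of $R_{N,k}$,
\begin{equation}\label{eq:cert}
\nabla\Big(r+\sum_zN_z\omega^zf_z\Big)=\zeta\sum_{z\in\pi(N)}\nabla(\omega^zf_z)+\frac13\sum_{k=1}^3\nabla(r-R_{N,k}).
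\end{equation}

Now let $N$ be the random counts of the first row of the table. Each of the $2L$ selections examines up to $M$ fresh counts. It fails with probability $e^{-M/L^2}=e^{-L}$, and it selects a repeated type with probability at most $L^{-2}$. Some count exceeds $L$ with probability at most $ZL^{-2L}$. So $N$ is good with probability $1-O(1/L)$. By Markov's and Chebyshev's inequalities, the following also hold with probability $1-O(1/L)$:
\begin{itemize}
\item the three functions indexed by $(N,k)$ are all sampled;
\item the total count of the second row is at most $3L^2(L+1)^Z$;
\item the count of the third row is within $L/\xi$ of $\xi^{-2}$.
\end{itemize}
The gradient of the objective then differs from the left side of \eqref{eq:cert} by at most $\xi2^{\poly(L)}$. Neither this polynomial nor the basis on the right side of \eqref{eq:cert} depends on $\xi$. We can thus choose $\xi=2^{-\poly(L)}$ so that each coefficient in \eqref{eq:cert} changes by less than $\zeta/2$.

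All coefficients remain positive, so $P_N$ is optimal. By linear independence, the total multiplier of each active function is the same in every dual solution. Each $z\in\pi(N)$ is sampled exactly once, so its multiplier lies in $[\zeta/2,2\zeta]$.
\end{proof}

\subsection{Final steps}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $L$ be the largest integer with $\gamma\le2^{-L^{1/\kappa}}$. Here $\kappa>0$ is an absolute constant, small enough that $\gamma2^{\poly(L)}\le1/L$ for each polynomial below. Place $J=\lfloor d/D\rfloor$ blocks on disjoint sets of coordinates of $\beta$.

Write each function of each block as $x^\top\beta-y$, and give the atom $(x,y)$ probability equal to its intensity divided by $n$. Give the remaining probability to the \emph{anchor} $(0,0)$. Let $(X,Y)=(x,y)+\sigma(G,G')$, where $(G,G')\sim\mathcal N(0,I_{d+1})$ is independent of the atom. We choose $\sigma>0$ at the end.

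Draw $n+1$ points. Let $A$ index the anchors, and let $n_j$ be the number of points from block $j$. For each block take a basic dual solution $\mu^0$ of its program. By Cramer's rule its entries sum to at most $2^{\poly(L)}n_j$. Put
\[
W=n+1-\sum_{i\notin A}\mu_i^0,\qquad S=\sum_{i\in A}G_i-\sum_{i\notin A}(\mu_i^0-1)G_i.
\]
We have $\E n_j\le2\Lambda$ and $\E n_j^2\le6\Lambda^2$, and $\mu^0$ is independent of the $G_i$. Hence
\[
\E\|S\|^2\le d\big(n+1+2^{\poly(L)}d\big)=O(\gamma n^2).
\]
By Markov's inequality and Lemma \ref{lem:hull}, for large $n$ the following event $\mathcal E$ has probability $1-O(1/L)$: both $|A|$ and $W$ are at least $n/2$, $\|S\|\le n/2$, and the convex hull of $\{G_i\}_{i\in A}$ contains the unit ball.

On $\mathcal E$ we can extend $\mu^0$ to $A$ by nonnegative weights with $\sum_{A}\mu^0_i=W$ and $\sum_A\mu_i^0G_i=S$. The resulting vector is feasible for \eqref{eq:mu} for \emph{every} $\sigma\ge0$. At $\sigma=0$ it is optimal, because it is complementary to the feasible primal point formed by $\beta_0=0$ and the block optima.

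Now let $\sigma\downarrow0$ with the atoms and Gaussian vectors held fixed. Solutions of \eqref{eq:mu} lie in a fixed simplex, and their objective value is at least that of $\mu^0$. So on $\mathcal E$ all their limit points are optimal at $\sigma=0$. By complementary slackness, each limit point restricts to a dual solution of every block program. For small $\sigma$, every regular block therefore has $2L$ entries of $\hat\mu$ in $(0,1)$. Choose a deterministic $\sigma=\sigma_n>0$ for which the probability that $\mathcal E$ holds but this conclusion fails is at most $1/n$.

Let $J_{\rm reg}$ be the number of regular blocks. As $n\to\infty$, the counts in a block converge to independent Poisson variables. Lemma \ref{lem:block} thus gives $\E J_{\rm reg}\ge J(1-O(1/L))$ for large $n$. Since $\hat\mu$ has at most $d+1$ nonzero entries,
\[
\E|\{i:\hat\mu_i\ge1\}|\le d+1-2L\,\E J_{\rm reg}+(d+1)\big(\Pp(\mathcal E^c)+1/n\big)=O(d/L+L).
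\]
By Lemma \ref{lem:extreme}, the limiting miscoverage is $O(\gamma/L)=O(\gamma/\log^\kappa(1/\gamma))$.
\end{proof}

\section{Proofs for Section \ref{sec:oracle}}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(a)]
We first show that, almost surely, every solution for every $(t,c)$ interpolates at least $m=d-1$ points. Suppose that a solution interpolates only a set $B$ with $|B|\le d-2$. Let $I_\uparrow$ and $I_\downarrow$ be the points above and below it. Then \eqref{eq:kkt} is a nontrivial linear relation between $\{X_i\}_{i\in B}$ and the nonempty sums among $\sum_{I_\uparrow}X_i$ and $\sum_{I_\downarrow}X_i$. For each fixed partition, these are at most $d$ independent random vectors, each giving zero mass to hyperplanes. They are almost surely linearly independent, which proves the claim.

Let $\alpha=\gamma^2/32$, and let $\pi$ be the probability that $m$ i.i.d.\ points are interpolated by some affine function with $V<\alpha$. Draw $N=\lceil\nu n\rceil$ points, where $\nu=2e^2/\gamma$. Their convex hull is almost surely a simplicial polytope in $\R^{d+1}$. By the upper bound theorem \citep{McMullen70}, it has at most $2\binom Nr$ facets, where $r=\lfloor(d+1)/2\rfloor$.

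If an affine function interpolates $m$ of the points and covers the rest, then these $m$ points lie in a common facet. Each facet has $d+1$ vertices. Taking the expected number of such subsets gives
\[
\binom Nm\pi(1-\alpha)^N\le(d+1)^2\binom Nr.
\]
The probability that some solution has $V<\alpha$ is therefore at most
\[
\binom nm\pi\le(d+1)^2\Big(\frac nN\Big)^m\Big(\frac{eN}r\Big)^r(1-\alpha)^{-N}.
\]
The logarithm of the right side, divided by $n$, converges to
\[
\frac\gamma2\log\frac{2e}{\gamma\nu}-\nu\log(1-\alpha)\le-\frac\gamma2+\frac{2e^2\gamma}{31}<0.\qedhere
\]
\end{proof}

\subsection{A long solution path}

For part (b) we arrange the coordinates of $\beta$ into a circuit. A \emph{gate} is a coordinate $\beta_k$, $k\ge2$, together with a finite intensity measure on affine functions of $\beta_1,\dots,\beta_{k-1}$. Given a sample of functions from each gate, call $\beta$ \emph{$\epsilon$-consistent} if every gate with a nonempty sample is within $\epsilon$ of the maximum of its sampled functions. Gates with empty samples are unconstrained.

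Each of the following modules has an input $u$ and an output, both affine in $\beta$.
\begin{itemize}
\item A \emph{leaf} has two gates $v$ and $v'$. Each carries the functions $2su-s^2$, with $s$ uniform on $[-1,1]$ and total intensity $\lambda$. The output is $n^8(v-v')$. Let $\Delta$ be the smallest distance between a value of $s$ sampled for $v$ and one sampled for $v'$. The leaf is \emph{good} if both samples are nonempty and $\Delta\ge n^{-3}$.
\item A \emph{guard} of height $j$ feeds $8u$ into a series of child modules, each taking the previous output as its input, and receives the final output $o$. The children are $\lceil\gamma^{-3}\rceil$ leaves if $j=0$, and two guards of height $j-1$ otherwise. The guard has a gate $v$ with functions $\{o,-1\}$ and a gate $v'$ with functions $\{o,1\}$. Each of these four functions has intensity $1/\gamma+j$. The output is $3u+\frac32(v-v'+1)$. The guard is \emph{good} if all four functions are sampled, and \emph{intact} if all its children are good.
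\end{itemize}
The full circuit has input $\beta_1$. It is a series of as many guards of height $\lceil\frac12\log_2n\rceil$ as fit into $d-1$ coordinates, which leaves $o(n)$ coordinates unused. Call a leaf \emph{reached} if every guard containing it is intact.

\begin{lemma}\label{lem:sweep}
Suppose that the top-level guards are good and $\epsilon>0$ is sufficiently small, depending on $n$. Let $c\mapsto\beta(c)$ be a continuous path of $\epsilon$-consistent vectors on which the range of $\beta_1$ contains $[-1,1]$. Then there is a $c$ at which the input of every reached leaf lies between the two sampled values that define its $\Delta$.
\end{lemma}
\begin{proof}
Say that a quantity \emph{sweeps} on a closed interval if its range there contains $[-1,1]$. We prove the following by induction. If the input of a good module sweeps on $I$, there is a closed subinterval on which its output sweeps and on which all of its reached leaves have the required property.

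For a good leaf, let $s,s'$ be the closest pair. Pass to a subinterval on which the range of $u$ is exactly the segment between them. There $s$ and $s'$ are nearest to $u$ within their respective samples. So $v-v'$ is within $2\epsilon$ of $(u-s')^2-(u-s)^2$, which ranges over $[-\Delta^2,\Delta^2]$. The output therefore sweeps.

For a good guard, $v-v'+1$ is within $2\epsilon$ of the projection of $o$ onto $[-1,1]$. If the guard is not intact, it has no reached leaves, and its output sweeps on $I$ because $3-\frac32>1$. If it is intact, first pass to a subinterval on which the range of $u$ is $[-\frac18,\frac18]$. Then apply the induction hypothesis to the children in order. On the resulting interval $o$ sweeps, and so does the output because $\frac32-\frac38>1$.

Applying this to the top-level guards in order proves the lemma.
\end{proof}

\subsection{Final steps}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(b)]
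\textbf{Step 1, the distribution:} Represent a function $a$ of gate $k$ by the point $(x,y)$ for which
\[
x^\top\beta-y=\beta_1+\omega^k(\beta_k-a(\beta)).
\]
Here $\omega>0$ is chosen in Step 2. Add an \emph{anchor} with $x^\top\beta-y=\beta_1$ and intensity $\gamma^2n$. There are at most $\gamma^3d/2^j$ guards of height $j$, so the guards have total intensity $O(\gamma^3n)$. Choose $\lambda$ so that all intensities sum to $n$. For small $\gamma$ and large $n$, this gives $\lambda\in[1/(2\gamma),2/\gamma]$.

Divide the intensities by $n$ to obtain a law for $(x,y)$. Finally, add independent $\mathcal N(0,I_{d+1})$ noise $(G,G')$, scaled by $\sigma$ for the anchor and by $\sigma^2$ for all other points.

Draw $n$ points and let $A$ index the anchors. Define $\mathcal K=\{u:x_i^\top u=0\text{ for all }i\}$. If $A$ is nonempty, $\dim\mathcal K$ is at most the number of empty gates plus the number of unused coordinates. This number has mean at most $de^{-1/(2\gamma)}+o(n)$. For small $\gamma$ and large $n$, we thus have $\dim\mathcal K\le\gamma^4n$ and $|A|\ge\gamma^2n/2$ with probability $1-O(\gamma^2)$. Apply Lemma \ref{lem:hull} and Markov's inequality to the projections of the $G_i$ onto $\mathcal K$. With probability $1-O(\gamma^2)$, every unit vector $u\in\mathcal K$ satisfies
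\begin{equation}\label{eq:kernel}
\min_{i\in A}G_i^\top u\le-1,\qquad\Big|\sum_{i\in A}G_i^\top u\Big|\le|A|/4.
\end{equation}
There are at most $\sqrt n$ top-level guards, and each fails to be good with probability at most $4n^{-0.7}$. So the event $\mathcal E$ that they are all good, $A$ is nonempty and \eqref{eq:kernel} holds has probability $1-O(\gamma^2)$. In Steps 2 and 3 we fix an outcome in $\mathcal E$ and let $\sigma\downarrow0$ along a sequence. Constants in these two steps may depend on the outcome.

\textbf{Step 2, the linear program:} Let $g_i(\beta)=c+X_i^\top\beta-Y_i$, and consider minimizing $\sum_ig_i$ subject to $g_i\ge0$ for all $i$. For small $\omega$ and $\sigma$, all $X_{i,1}$ lie in $[1/2,2]$. The program is then feasible. Its dual solutions $\mu\ge0$ satisfy $\sum_i(\mu_i-1)X_i=0$, and hence $\sum_i\mu_i\le4n$. The vector $\eta=(1-t_n)(\mu-1)$ therefore satisfies \eqref{eq:kkt} with all $\eta_i<t_n$. So this program has the same solutions as \eqref{eq:offset} at level $t_n$.

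For $\sigma>0$, almost surely $\sum_iX_i$ is not in the span of fewer than $d$ of the $X_i$, and any $d$ of them are independent. Every dual solution then determines the primal solution $\beta^\sigma(c)$. Being the unique solution of a linear program whose right-hand side is affine in $c$, it is continuous in $c$.

Divide coordinate $k$ of the equation $\sum_i(\mu_i-1)X_i=0$ by $\omega^k$. This shows that the sum of $\mu_i-1$ over the points of gate $k$ has magnitude at most $C_n\omega+O(\sigma)$, for a deterministic $C_n$ that does not depend on $\omega$. The first coordinate gives the same bound for the sum over all points. Fix $\omega\le1/(4dC_n)$. For all small $\sigma\ge0$, every nonempty gate then has positive total multiplier, and the anchors have total multiplier $W\ge|A|/2$. In particular, each of these groups contains an active constraint.

\textbf{Step 3, boundedness:} We claim that $\sup_{|c|\le2}\|\beta^\sigma(c)\|$ stays bounded as $\sigma\downarrow0$. Otherwise, there is a sequence of pairs $(\sigma,c)$ along which $\|\beta^\sigma\|\to\infty$ and $\beta^\sigma/\|\beta^\sigma\|\to u$.

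Let $g_i^0$ and $\Phi(c)$ denote the constraints and optimal value at $\sigma=0$. That program has solutions that are bounded uniformly over $|c|\le2$. Increasing their first coordinate by $O(\sigma)$ makes them feasible for the noisy program. Hence
\begin{equation}\label{eq:value}
0\le\sum_ig_i(\beta^\sigma)\le\Phi(c)+O(\sigma).
\end{equation}
Each $g_i(\beta^\sigma)$ is thus bounded, and so $u\in\mathcal K$.

Let $\mu$ be a dual solution at $\sigma=0$, so that $\sum_i(1-\mu_i)g_i^0\equiv\Phi(c)$. The noiseless anchors are identical. We may therefore place their whole multiplier $W$ on an anchor $i^*$ with $G_{i^*}^\top u\le-1$. Then
\[
\sum_ig_i(\beta^\sigma)\ge\sum_i(1-\mu_i)g_i(\beta^\sigma)=\Phi(c)+\sigma\Big(\sum_{i\in A}G_i-WG_{i^*}\Big)^\top\beta^\sigma+O(\sigma+\sigma^2\|\beta^\sigma\|).
\]
By \eqref{eq:kernel}, the middle term on the right is at least $\sigma\|\beta^\sigma\|(|A|/4-o(1))$. This contradicts \eqref{eq:value} and proves the claim.

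The noise terms in the $g_i$ therefore vanish uniformly over $|c|\le2$. An active anchor gives $\beta_1^\sigma(c)=-c+o(1)$. Feasibility and the active constraints of the gates then show that $\beta^\sigma(c)$ is $o(1)$-consistent.

\textbf{Step 4, the miscoverage:} Take the offset supplied by Lemma \ref{lem:sweep}. Up to $o(1)$, a function of a leaf gate is violated only if its $s$ is closer to $u$ than every sampled value for that gate. At a reached leaf, such functions have total intensity at most $\lambda\Delta+o(1)$. Counting all other intensity as uncovered, we find that on $\mathcal E$,
\[
\limsup_{\sigma\downarrow0}\inf_{|c|\le2}V(c,\beta^\sigma(c))\le O(\gamma^2)+\frac1n\sum_{\text{leaves}}\big(\lambda\Delta\mathbf 1\{\text{reached}\}+2\lambda\mathbf 1\{\text{not reached}\}\big).
\]
A given leaf is not reached with probability at most
\[
\lceil\gamma^{-3}\rceil(2e^{-\lambda}+\lambda^2n^{-3})+8\sum_{j\ge0}e^{-1/\gamma-j}=O(\gamma^2).
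\]
The two samples of a leaf are within $o(1)$ of independent Poisson processes in total variation. Divide $[-1,1]$ into $m\ge\lambda$ equal cells. For the Poisson processes, each cell independently contains a point of both with probability at least $(\lambda/2m)^2$. The probability that no pair is within $2/m$ is thus at most $e^{-\lambda^2/(4m)}$. Integrating this tail bound gives $\E[\Delta\mathbf 1\{\text{reached}\}]=O(\lambda^{-2})$.

Each of the at most $d/2$ leaves therefore contributes $O(\gamma)$ in expectation, and the bound above has mean $O(\gamma^2)$. Since $V\le1$ and $\Pp(\mathcal E^c)=O(\gamma^2)$, Fatou's lemma lets us choose a deterministic $\sigma_n>0$ for which the claim holds.
\end{proof}

\section{An additional technical lemma}

\begin{lemma}\label{lem:hull}
There is an absolute constant $C$ such that, uniformly over $k\le m/C$, the convex hull of $m$ independent $\mathcal N(0,I_k)$ vectors contains the unit ball with probability tending to one as $m\to\infty$.
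\end{lemma}
\begin{proof}
If the hull does not contain the ball, some halfspace $\{x:u^\top x\ge1\}$ with $\|u\|=1$ contains no sample point. Each such halfspace has probability above $0.15$. Halfspaces in $\R^k$ have VC dimension $k+1$. The inequality of \citet{VC71} thus bounds the probability of this event by $4(2em/(k+1))^{k+1}e^{-0.15^2m/8}$, which tends to zero when $C$ is large.
\end{proof}

\end{document}
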